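# Near-optimal thresholds for eventual convexity of simple recourse probability constraints with centered Gaussian and Student distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A probability constraint is eventually convex if its feasible set is convex at all safety levels $p$ close enough to one. For $m$-dimensional noise, the certificate of van Ackooij and Malick requires a risk $1-p$ of at most about $e^{-m/2}$ in the Gaussian case, and $m^{-\nu/2}$ in the Student case with $\nu>1$ degrees of freedom. We study how far it can be relaxed for constraints on the $\ell_1$-norm, or any simple recourse cost, of $k\ge m$ centered, arbitrarily correlated random linear forms. In the Gaussian case, we prove convexity when $1-p\le\exp(-C\sqrt{m\log k})$. For large $m$, we construct examples with $k=m$ that are nonconvex at a risk below $\exp(-\sqrt m/10)$. In the Student case, the worst-case critical risk has exact order $\min\{m,\log k\}^{-\nu/2}$. The known certificate therefore has the right order for this class only when $k$ is exponential in $m$.

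**Keywords** Probability constraints · Eventual convexity · Simple recourse · Ridge functions

**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

### 1.1 Probability constraints on a total cost

For a centered random vector $\xi\in\mathbb R^m$ and matrices $A_1,\dots,A_k\in\mathbb R^{m\times n}$, we consider the constraint

$$\varphi(x):=\mathbb P[N_x(\xi)\le1]\ge p,\qquad N_x(z):=\sum_{i=1}^k q_i(z^{\mathsf T}A_ix),\tag{1}$$

where $q_i(t)=q_i^+t_++q_i^-(-t)_+$ with $q_i^\pm\ge0$. Its feasible set is denoted by $M(p)$.

If $\Xi$ is the technology matrix with rows $\xi^{\mathsf T}A_i$, then $N_x(\xi)$ is a simple recourse cost, such as $\|\Xi x\|_1$ or the total shortfall $\sum_i(\Xi x)_{i,+}$. By homogeneity, convexity of $M(p)$ means that the value-at-risk of this cost is subadditive in $x$. See [3] for this question under heavy tails.

### 1.2 Thresholds for eventual convexity

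One Gaussian linear inequality gives a convex feasible set for $p\ge1/2$ [7], and so does a two-sided one [10]. Henrion and Strugarek [6] obtained convexity at high levels for separable systems. Recent extensions treat copulas and skewed laws [14, 15].

The work closest to ours is that of van Ackooij and Malick [13], which covers non-separable constraints under elliptical laws. It applies to (1) with $\alpha=-1$. Its Corollaries 4.1 and 4.3 require $1-p\le\mathbb P[\xi_1>t^*]$, or less, where

$$t^*=\sqrt{m+1}\quad\text{(Gaussian)},\qquad t^*=\sqrt{\nu(m+1)/(\nu-1)}\quad\text{(Student)}.\tag{2}$$

The proof, like its generalization in [8], makes the contribution of every direction of the noise concave. The authors of [13] observe that their certificate is conservative in examples and raise the problem of lowering it. We know of no published improvement in order for (1), and of no published example limiting such an improvement.

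We provide both. For $k=m$ large, the risks $1-p$ compare as follows.

| | Certified in [13], at best | Convexity proved here | Counterexample at a risk below |
|---|---|---|---|
| Gaussian | $e^{-m/2}$ | $e^{-C\sqrt{m\log m}}$ | $e^{-\sqrt m/10}$ |
| Student, $\nu>1$ | $Cm^{-\nu/2}$ | $c(\log m)^{-\nu/2}$ | $C(\log m)^{-\nu/2}$ |

Thus the best Gaussian threshold is $\Phi(m^{1/4+o(1)})$, in place of $\Phi(\sqrt{m+1})$. Theorem 4.1 treats all $k\ge m$.

Our proof lets some directions contribute with the wrong sign. It shows that a difference $N_{x_1}-N_{x_0}$ cannot concentrate on these directions, whatever cancellations occur between its terms.

Such differences are one-hidden-layer ReLU networks, and several ideas come from that literature. Their difficulty in representing radial functions was shown by Eldan and Shamir [4]. Grouping nearby terms, and separating the groups along a random line, is used in [2]. Coefficient bounds in terms of a Lipschitz constant appear in [12]. The sampling step of Section 5.2 is the Maurey–Barron argument [1].

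Section 2 reduces the problem to the sign of a second variation, and Section 3 proves the non-concentration estimate. Section 4 states the main result and proves its convexity part. Section 5 constructs the counterexamples.

### 1.3 Preliminaries: notation and standard inequalities

We write $G$ for a standard Gaussian vector, $\Phi$ for the standard normal distribution function, and $|\cdot|$ for the Euclidean norm. Norms $\|\cdot\|_r$ of functions refer to Gaussian measure.

Throughout, $m\ge2$ and either $\xi=G$, or $\xi=G/S$ with $S>0$ independent of $G$, $\nu S^2\sim\chi^2_\nu$ and $\nu>1$. Correlations are absorbed in the $A_i$. The positive constants $c,C$ may change from line to line. They are absolute, except that they depend on $\nu$ in the Student case.

We use four standard facts.

**(F1)** A nonzero real Gaussian variable $Z$, of any mean and possibly constant, satisfies $\mathbb P[|Z|\le s]\le4s/\|Z\|_2$. Indeed, if $\|Z\|_2=1$, its law has density at most $1$ on $[-\frac14,\frac14]$.

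**(F2)** Let $Uu(z)=\mathbb Eu(\lambda z+\sigma G)$ with $\lambda^2+\sigma^2=1$. Nelson's theorem [11] states that $\|Uu\|_2\le\|u\|_{1+\lambda^2}$. With Hölder's inequality, it gives
$$\|Uu\|_2^2\le\mathbb P[u(G)\ne0]^{\sigma^2/2}\,\|u\|_2^2.$$

**(F3)** The operator taking $w$ to $t\mapsto|t|^{-1}\int_{-|t|}^{|t|}w$ is bounded on $L^2(\mathbb R,dt)$. This is Hardy's inequality [5].

**(F4)** If $N$ is $\mu$-Lipschitz and $\mathbb P[N(G)\le a]\ge\frac12$, then $\mathbb P[N(G)>a+t]\le e^{-t^2/(2\mu^2)}$ for $t\ge0$ [9].

## 2 Probability functions and their second variation

In this section we define the quantity to be estimated and give one criterion for each side of the estimate.

### 2.1 The critical risk

**Definition 2.1** The *critical risk* $\varepsilon^*(m,k)$ is the supremum of the $\varepsilon\in[0,1]$ such that $M(p)$ is convex for all $p\in(1-\varepsilon,1)$ and all choices of $n$, $A_i$, $q_i$ in (1).

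It is nonincreasing in $m$ and $k$, since coordinates and rows can be left unused.

We call *gauge* a finite, nonnegative, convex, positively homogeneous function $N$ on $\mathbb R^m$. Following [13], write $\xi=\mathcal R\zeta$, with $\zeta$ uniform on the sphere and $\mathcal R$ independent with density $c_\theta r^{m-1}\theta(r^2)$. The generator is $\theta(s)=e^{-s/2}$ or $\theta(s)=(\nu+s)^{-(m+\nu)/2}$.

With $F(u)=\mathbb P[\mathcal Ru\le1]$, we have $\mathbb P[N(\xi)\le1]=\mathbb EF(N(\zeta))$. Differentiation gives

$$F'(1/r)=-c_\theta r^{m+1}\theta(r^2),\qquad F''(1/r)=c_\theta r^{m+2}\theta(r^2)\kappa(r^2),\tag{3}$$

where

$$\kappa(s)=m+1-s\quad\text{(Gaussian)},\qquad\kappa(s)=\frac{\nu(m+\nu)}{\nu+s}-\nu+1\quad\text{(Student)}.$$

Hence $F''(1/r)\le0$ exactly when $r\ge t^*$. Moreover, $F'$ is bounded, $F''$ is bounded above, and $|F''(u)|=O(1+u^{-\beta})$ for some $\beta\in[0,1)$.

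Let $\mathcal H_k$ be the class of functions

$$h(z)=a_0^{\mathsf T}z+\sum_{i=1}^kc_i|a_i^{\mathsf T}z|,\qquad|a_1|=\dots=|a_k|=1,\quad c_i\in\mathbb R.$$

For such a function and a gauge $N$, define the second variation

$$Q(N,h):=\mathbb E\big[h(\zeta)^2F''(N(\zeta))\,;\,N(\zeta)>0\big]\in[-\infty,\infty).$$

### 2.2 Criteria for convexity and nonconvexity

**Lemma 2.1** *Suppose that $Q(N,h)\le0$ for all $h\in\mathcal H_{2k}$ and all gauges $N$ with $\mathbb P[N(\xi)>1]\le2\varepsilon$. Then $\varepsilon^*(m,k)\ge\varepsilon$.*

*Proof* Let $p>1-\varepsilon$ and $x_0,x_1\in M(p)$. Put $h=N_{x_1}-N_{x_0}\in\mathcal H_{2k}$ and $N^s=(1-s)N_{x_0}+sN_{x_1}$. A union bound gives $\mathbb P[N^s(\xi)>1]\le2\varepsilon$. By Taylor's formula and Fubini's theorem, for $t\in(0,1)$,

$$(1-t)\varphi(x_0)+t\varphi(x_1)-\mathbb P[N^t(\xi)\le1]=\int_0^1\min\{s(1-t),t(1-s)\}\,Q(N^s,h)\,ds\le0.$$

Since $N_{(1-t)x_0+tx_1}\le N^t$, the point $(1-t)x_0+tx_1$ lies in $M(p)$. □

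We call *ridge sum with $j$ kinks* a function of the form $f(y)=c_0+\sum_{i=1}^jc_i|a_i^{\mathsf T}y+\beta_i|$.

**Lemma 2.2** *Let $b>0$, and let $f$ be a ridge sum on $\mathbb R^{m-1}$ with $k-1$ kinks such that*

$$\int f(y)\,\theta(b^2+|y|^2)\,dy=0,\qquad\int f(y)^2\,(\theta\kappa)(b^2+|y|^2)\,dy>0.\tag{4}$$

*Then $\varepsilon^*(m,k)\le\mathbb P[|\xi_1|>b]$. This is witnessed by constraints with $n=2$ and $q_i=|\cdot|$.*

*Proof* For $z=(z_1,y)$, set

$$N^0(z)=|z_1|/b,\qquad h(z)=c_0N^0(z)+\sum_{i=1}^{k-1}c_i|a_i^{\mathsf T}y+\beta_iz_1/b|.$$

Both functions are even. Parametrize a hemisphere by $v=(b,y)/r$ with $r^2=b^2+|y|^2$. The surface element is $br^{-m}dy$, and $N^0(v)=1/r$, $h(v)=f(y)/r$. By (3), conditions (4) become

$$\mathbb E[h(\zeta)F'(N^0(\zeta))]=0,\qquad Q(N^0,h)>0.$$

Let $\bar h$ be $h$ with every $c_i$, $i\ge0$, replaced by $|c_i|$. Fix $\eta>0$. On the region $x_1\ge\frac12$, $|x_2|\le\eta x_1$, the function $x_1(N^0+\eta\bar h)+x_2h$ is a combination of $k$ absolute values of linear forms. Its coefficients are nonnegative and linear in $x$. It therefore equals $N_x$ for an instance of (1) with $q_i=|\cdot|$.

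On this region $N_x\ge N^0/2$, and $(N^0)^{-\beta}$ is integrable on the sphere. By dominated convergence, $\varphi$ is $C^2$ near $\bar x=(1,0)$, and its value, gradient and Hessian at $\bar x$ converge as $\eta\to0$. In the limit,

$$\varphi=\mathbb P[|\xi_1|\le b],\qquad\partial_1\varphi<0,\qquad\partial_2\varphi=0,\qquad\partial_{22}\varphi>0.$$

For small $\eta$, the function $\varphi$ thus has zero first derivative and positive second derivative at $\bar x$ in the direction $(-\partial_2\varphi/\partial_1\varphi,1)$. Hence $M(p)$ is nonconvex for $p$ slightly above $\varphi(\bar x)$. Letting $\eta\to0$ concludes the proof. □

## 3 Non-concentration of ridge sums

We first bound the value of a ridge sum at a point by averages over a half-space. We then combine this bound with hypercontractivity. No restriction is placed on the coefficients or on the angles between the terms.

### 3.1 A one-sided mean value inequality

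**Lemma 3.1** *Let $k\ge m$ and*
$$f(y)=A(y)+\sum_{i=1}^kc_i(e_i^{\mathsf T}y-r_i)_+,\qquad y\in\mathbb R^m,$$
*with $A$ affine, $|e_i|=1$ and $r_i>0$. Let $H=\{y:v^{\mathsf T}y\ge0\}$ be a half-space, $\bar f=|f|1_H$, $P_i$ the orthogonal projection onto $e_i^\perp$, and $R=\sqrt{2\log(20k)}$. Then*

$$|f(0)|\le k^C\Big(\mathbb E\bar f(G)+\sum_{i:\,r_i\le R}\int_0^2\mathbb E\bar f(P_iG+tr_ie_i)\,dt\Big).\tag{5}$$

*Proof* Put $\tau=1/(10k)$ and $\delta=\delta_0k^{-5}$, where $\delta_0$ is a sufficiently small absolute constant.

*Step 1: clusters.* Join $i$ and $j$ if

$$|\log(r_i/r_j)|\le\delta\quad\text{and}\quad|e_i-e_j|\le\delta\min\{r_i,r_j\}.$$

Call the connected components *clusters*. Summing along a path, two indices of the same cluster satisfy

$$|r_j-r_i|\le2k\delta r_i,\qquad|e_j-e_i|\le2k\delta r_i.\tag{6}$$

Say that $j$ is *active* at $y$ if $e_j^{\mathsf T}y>r_j$. A cluster $I$ is *visible* if some $i\in I$ satisfies
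$$\mathbb P[G\in H,\ e_i^{\mathsf T}G>r_i]\ge\tau/2.$$
Fix such a representative $i$ in each visible cluster. It satisfies $r_i\le R$, by the Gaussian tail bound. Define the affine function

$$J_I(y)=\sum_{j\in I}c_j(e_j^{\mathsf T}y-r_j).$$

*Step 2: reduction to visible clusters.* Put $X_j=e_j^{\mathsf T}G-r_j$. Let $j$ belong to a visible cluster with representative $i$. If exactly one of $i,j$ is active at $G$, then $|X_i|\le|X_j-X_i|$. By (6), this has probability at most

$$\mathbb P[|X_i|\le\tau/4]+\frac4\tau\,\mathbb E|X_j-X_i|\le\frac\tau4+\frac{16k\delta R}\tau\le\frac\tau2.$$

An index in any other cluster is active, with $G\in H$, with probability less than $\tau/2$. Also, since $r\Phi'(r)\le\frac14$, any given index changes status between $G$ and $(1-\tau)G$ with probability at most $\tau/2$.

So, with probability at least $\frac12-k\tau=\frac25$, we have $G\in H$, and the active indices at $G$ and at $(1-\tau)G$ form the same union of visible clusters. On this event,

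$$f((1-\tau)G)-(1-\tau)f(G)=\tau\Big(f(0)+\sum_{I\text{ active}}J_I(0)\Big).$$

The density of $(1-\tau)G$ is at most $(1-\tau)^{-m}\le2$ times that of $G$. Averaging over the event gives

$$|f(0)|\le Ck\,\mathbb E\bar f(G)+\sum_{I\text{ visible}}|J_I(0)|.\tag{7}$$

*Step 3: a segment isolating one cluster.* Fix a visible cluster $I$ with representative $i$, and write $e=e_i$, $r=r_i$, $Y=P_iG$. We claim that the segment
$$\{Y+tre:\ |t-1|\le\tau\}$$
lies in $H$ with probability at least $\tau/4$. If $v^{\mathsf T}e\ge0$, it suffices that $v^{\mathsf T}Y\ge0$. Otherwise, it suffices that $G\in H$ and $e^{\mathsf T}G\ge(1+\tau)r$, which has probability at least $\tau/2-\tau r\Phi'(r)\ge\tau/4$.

Terms with $e_j^{\mathsf T}e=0$ are constant along the line $t\mapsto Y+tre$. Every other term has a kink at

$$t_j=\alpha_j-w_j^{\mathsf T}Y,\qquad\alpha_j=\frac{r_j}{r\,e_j^{\mathsf T}e},\qquad w_j=\frac{P_ie_j}{r\,e_j^{\mathsf T}e}.$$

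For $j\in I$, (6) gives $e_j^{\mathsf T}e>0$ and $\|t_j-1\|_2\le Ck\delta R$. By Markov's inequality, outside an event of probability $\tau/16$, we have $|t_j-1|\le\tau/2$ for all $j\in I$.

Now let $j\in I$, and suppose that an index $l$ satisfies $\|t_j-t_l\|_2\le\delta/(10R)$. Then $|\alpha_j-\alpha_l|$ and $|w_j-w_l|$ are at most $\delta/(10R)$, and $\alpha_j,\alpha_l\ge\frac12$. For both indices,

$$e_\bullet=\frac{e+rw_\bullet}{|e+rw_\bullet|},\qquad r_\bullet=\frac{r\alpha_\bullet}{|e+rw_\bullet|}.$$

The maps $u\mapsto u/|u|$ and $u\mapsto\log|u|$ are $1$-Lipschitz on $e+e^\perp$. Hence

$$|e_j-e_l|\le\frac{r\delta}{10R},\qquad|\log(r_j/r_l)|\le\frac{(2+r)\delta}{10R}\le\delta.$$

As $r_j,r_l\ge r/2$, the two indices are joined, so $l\in I$.

We can therefore apply (F1) with $\|t_j-t_l\|_2>\delta/(10R)$ to every pair $j\in I$, $l\notin I$. All these pairs satisfy $|t_j-t_l|>\delta^2$, outside an event of probability $40k^2R\delta\le\tau/16$.

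Let $\Omega$ be the event that the segment lies in $H$ and neither exceptional event occurs. Then $\mathbb P[\Omega]\ge\tau/8$.

*Step 4: bounding the cluster.* On $\Omega$, mollify the indicator of the $\delta^2/2$-neighbourhood of $\{t_j:j\in I\}$. This gives a smooth function $\chi$, equal to $1$ at these points and supported within distance $\delta^2$ of them, with $|\chi'|+|\chi''|\le C\delta^{-4}$.

The second derivative of $t\mapsto f(Y+tre)$ is the measure with masses $c_jr|e_j^{\mathsf T}e|$ at the points $t_j$. Therefore

$$\int f(Y+tre)\,(t\chi(t))''\,dt=\sum_{j\in I}c_jr(e_j^{\mathsf T}e)\,t_j=-J_I(Y),$$

and so

$$|J_I(Y)|1_\Omega\le C\delta^{-4}\int_0^2\bar f(Y+tre)\,dt.$$

The variable $J_I(Y)$ is Gaussian with mean $J_I(0)$. By (F1), $|J_I(Y)|\ge\tau|J_I(0)|/64$ outside an event of probability $\tau/16$. Thus $\mathbb E[|J_I(Y)|1_\Omega]\ge c\tau^2|J_I(0)|$. Inserting these two bounds in (7) proves (5). □

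### 3.2 Decay of weighted tails

**Theorem 3.1 (Weighted tail decay)** *Let $k\ge m$, $h\in\mathcal H_k$, and let $N$ be a gauge. Put $T(s)=\mathbb E[h(G)^2\,;\,N(G)>s]$. For $s>0$ and $0<\eta\le\frac13$,*

$$T((1+\eta)s)\le k^C\,\mathbb P[N(G)>s]^{\eta/2}\,T(s).\tag{8}$$

*Proof* Let $K=\{N\le s\}$, $\epsilon=\mathbb P[G\notin K]$ and $u=|h|1_{K^c}$. Put $\lambda=1/(1+\eta)$ and $\sigma=\sqrt{1-\lambda^2}$, so that $\sigma^2\ge\eta$.

Take $z\notin K$ with all $a_i^{\mathsf T}z\ne0$, $i\ge1$. By separation, there is a half-space $H$ through the origin with $z+H\subset K^c$. Apply Lemma 3.1 to $f(y)=h(z+\sigma y)$, for which $e_i=-\operatorname{sign}(a_i^{\mathsf T}z)a_i$ and $r_i=|a_i^{\mathsf T}z|/\sigma$. For almost every $z\in\mathbb R^m$, we obtain

$$u(z)\le k^C\Big(\mathbb Eu(z+\sigma G)+\sum_{i=1}^k\frac{1_{\{|a_i^{\mathsf T}z|\le R\}}}{|a_i^{\mathsf T}z|}\int_{|t|\le|a_i^{\mathsf T}z|}\mathbb Eu\big(P_i(z+\sigma G)+ta_i\big)\,dt\Big).\tag{9}$$

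We take $z=\lambda G'$, with $G'$ an independent copy of $G$, and bound the mean square of each term. By (F2), the first has mean square at most $\epsilon^{\eta/2}\|u\|_2^2$.

For the $i$-th term, consider the slices $u_t(y)=u(y+ta_i)$ on $a_i^\perp$, for $|t|\le R$. If $y+ta_i\notin K$, one of the two half-lines from this point in the directions $\pm a_i$ avoids $K$. So $\{u_t\ne0\}$ has Gaussian measure at most $\epsilon/(1-\Phi(R))\le k^C\epsilon$. By (F2) on $a_i^\perp$,
$$\|Uu_t\|_2^2\le k^C\epsilon^{\eta/2}\|u_t\|_2^2.$$

Apply Minkowski's integral inequality in the variable $P_iG'$. Then apply (F3) in the independent variable $\lambda a_i^{\mathsf T}G'$, whose density is at most $1$. The mean square of the $i$-th term is at most

$$k^C\epsilon^{\eta/2}\int_{-R}^R\|u_t\|_2^2\,dt\le k^C\epsilon^{\eta/2}\sqrt{2\pi}\,e^{R^2/2}\,\|u\|_2^2.$$

Since $e^{R^2/2}=20k$, (9) yields $\mathbb Eu(\lambda G)^2\le k^C\epsilon^{\eta/2}T(s)$. By homogeneity, the left side equals $\lambda^2T((1+\eta)s)$. □

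## 4 Thresholds for eventual convexity

We can now state the main result. Its convexity part is proved here. The opposite bounds are Propositions 5.2 and 5.3.

**Theorem 4.1 (Order of the critical risk)** *Let $k\ge m\ge2$ and $L=\min\{m,\log k\}$.*

*(i) In the Gaussian case,*
$$c\sqrt{\frac{mL}{\log(2m/L)}}\ \le\ \log\frac1{\varepsilon^*(m,k)}\ \le\ C\sqrt{mL},$$
*where the left inequality requires $m$ to exceed an absolute constant.*

*(ii) In the Student case with $\nu>1$,*
$$cL^{-\nu/2}\le\varepsilon^*(m,k)\le CL^{-\nu/2}.$$

*Proof of the convexity part* We check the hypothesis of Lemma 2.1. Let $N$ be a gauge and $h\in\mathcal H_{2k}$. Write $\rho=1/N$ on the sphere.

*Case 1: $\log k>m$.* We use the argument of [13]. The gauge $N$ dominates a linear form of norm $\max_{|v|=1}N(v)$, so $\mathbb P[N(\xi)>1]\ge\mathbb P[\xi_1>\min\rho]$. If $\mathbb P[N(\xi)>1]\le\mathbb P[\xi_1>t^*]$, then $\rho\ge t^*$ everywhere, and $Q(N,h)\le0$. By (2), $\mathbb P[\xi_1>t^*]$ is at least $e^{-Cm}$ in the Gaussian case and $cm^{-\nu/2}$ in the Student case.

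*Case 2: $\log k\le m$, Gaussian law.* Suppose that $Q(N,h)>0$. In polar coordinates,

$$D(s):=-T'(s)=c_\theta\,s^{m+1}\,\mathbb E\big[h(\zeta)^2\rho(\zeta)^{m+2}e^{-s^2\rho(\zeta)^2/2}\,;\,\rho(\zeta)<\infty\big].$$

By (3), $D'(1)=Q(N,h)>0$. In particular, $D$ and $T$ are positive. By Hölder's inequality, $\log(s^{-m-1}D(s))$ is a convex function of $s^2$. Its derivative with respect to $s^2$ exceeds $-(m+1)/2$ at $s=1$, hence for all $s\ge1$. Consequently,

$$(\log D)'(s)\ge(m+1)(1/s-s)\ge-2(m+1)(s-1),\qquad s\ge1.$$

Take $\eta=\frac13\sqrt{(\log k)/m}$. For $s\in[1,1+\eta]$, we get
$$D(s)\le e^{4(m+1)\eta^2}D(s+\eta)\le kD(s+\eta).$$
Integrating over this interval and using (8),

$$T(1)\le(1+k)\,T(1+\eta)\le k^C\,\mathbb P[N(G)>1]^{\eta/2}\,T(1).$$

Hence $\mathbb P[N(G)>1]\ge\exp(-C\sqrt{m\log k})$. At any smaller risk, $Q(N,h)\le0$.

*Case 3: $\log k\le m$, Student law.* The density of $S$ is $f_S(t)=c\,t^{\nu-1}e^{-\nu t^2/2}$. Since $F(u)=\mathbb P[S\ge|G|u]$,

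$$Q(N,h)=-\mathbb E\big[h(G)^2f_S'(N(G))\,;\,N(G)>0\big].$$

Put $s=\frac12\sqrt{1-1/\nu}$. We have $f_S'\ge0$ on $(0,s]$, $f_S'\ge c$ on $[s,4s/3]$, and $f_S'\ge-C$ everywhere. Thus
$$Q(N,h)\le-cT(s)+CT(4s/3).$$
By (8) with $\eta=\frac13$, this is nonpositive once $\mathbb P[N(G)>s]\le k^{-C_1}$, for a suitable $C_1=C_1(\nu)$.

Suppose that $\mathbb P[N(\xi)>1]\le\epsilon$, with $\epsilon$ small. Choose $\mu=C\epsilon^{1/\nu}\le s/2$ such that $\mathbb P[S\le\mu]\ge8\epsilon$. By independence,
$$\mathbb P[N(G)>\mu]\le\tfrac18<1-\Phi(1).$$
As in Case 1, this forces $\max_{|v|=1}N(v)\le\mu$, so $N$ is $\mu$-Lipschitz. By (F4), $\mathbb P[N(G)>s]\le\exp(-c\epsilon^{-2/\nu})$. This is at most $k^{-C_1}$ when $\epsilon\le c(\log k)^{-\nu/2}$. □

The dimension of the noise can also be removed from the statement.

**Corollary 4.1 (Arbitrary covariance)** *Let $\Xi$ be a centered Gaussian $k\times n$ matrix, $k\ge2$, with any covariance. The set $\{x:\mathbb P[\|\Xi x\|_1\le1]\ge p\}$ is convex if $0<1-p\le\exp(-C\sqrt{k\log k})$. For every large $k$, there is such a matrix with $n=2$ for which the set is nonconvex at some $p\ge1-\exp(-\sqrt k/10)$.*

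*Proof* Along a segment of decisions, (1) involves at most $2k$ linear forms in $\xi$. Hence $\varepsilon^*(m,k)\ge\varepsilon^*(2k,2k)$ for every $m$, and Theorem 4.1 applies. The second statement follows from Proposition 5.1 below. □

## 5 Extremal examples

Each example starts from a function with an explicit second variation. We approximate it by a ridge sum and apply Lemma 2.2. All the resulting constraints have $n=2$ and $q_i=|\cdot|$.

Let $g\in C^2(\mathbb R)$ satisfy $|g'|,|g''|\le1$. Let $g_\ell$ be its linear interpolant at $\ell+1$ equally spaced points from $-\sqrt\ell$ to $\sqrt\ell$, extended by constants. Then $g_\ell$ is a ridge sum with $\ell+1$ kinks, and

$$|g(t)-g_\ell(t)|\le(1+|t|^3)/\ell.\tag{10}$$

Indeed, the error is at most $1/(2\ell)$ inside the interval and at most $|t|\le|t|^3/\ell$ outside.

### 5.1 Gaussian examples

In this section, $Y$ is standard Gaussian in $\mathbb R^d$ and $V=\sum_{i=1}^d(1-Y_i^2)$.

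**Lemma 5.1** *Let $f_0=f_0(Y)$ satisfy $\mathbb Ef_0=0$, $\mathbb Ef_0^2\le2$ and $\mathbb E[f_0^2V]\ge2B>0$. If a ridge sum $f$ with $k-1$ kinks satisfies $\|f-f_0\|_4\le\delta\le1$, then*
$$2\log\frac1{\varepsilon^*(d+1,k)}\ge B-C\delta(B+\sqrt d).$$

*Proof* Subtract from $f$ its mean, which at most doubles the error. Since $\|V\|_4\le C\sqrt d$, Hölder's inequality gives $\mathbb Ef^2\le2+C\delta$ and $\mathbb E[f^2V]\ge2B-C\delta\sqrt d$.

We may assume that $b^2:=B-C\delta(B+\sqrt d)$ is positive. With $C$ large enough, $\mathbb E[f^2V]>b^2\,\mathbb Ef^2$. For $m=d+1$ we have $\kappa(b^2+|Y|^2)=V+2-b^2$, so (4) holds. Finally, $\mathbb P[|\xi_1|>b]\le e^{-b^2/2}$. □

**Proposition 5.1** *In the Gaussian case, $\varepsilon^*(m,m)\le\exp(-0.11\sqrt m)$ for all large $m$.*

*Proof* Put $\ell=\lceil m^{2/3}\rceil$ and $d=m-\ell-1$. Let $\mu(t)=\mathbb E|t+Y_1|$, so that $\mu''=2\Phi'$. Let

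$$w=\frac{\Phi'-\mathbb E\Phi'(Y_1)}{s},\qquad s^2=\operatorname{Var}\Phi'(Y_1)=\frac1{2\pi\sqrt3}-\frac1{4\pi},$$

and note that $s>0.11$. Define

$$f_0=w(Y_1)-W,\qquad W=\frac1{\sqrt{d-1}}\sum_{i=2}^dX_i,\qquad X_i=|Y_1+Y_i|-\mu(Y_1).$$

Given $Y_1$, the $X_i$ are independent and centered, with variance at most $1$. Hence $\mathbb Ef_0=0$ and $\mathbb Ef_0^2\le2$.

The expectation $\mathbb E[X_iX_j(1-Y_l^2)]$ vanishes unless $i=j$ and $l\in\{1,i\}$. So $\mathbb E[W^2V]=O(1)$, and also $\mathbb E[w(Y_1)^2V]=O(1)$. Gaussian integration by parts gives $\mathbb E[X_i(1-Y_i^2)\mid Y_1]=-2\Phi'(Y_1)$. Therefore

$$\mathbb E[f_0^2V]=4\sqrt{d-1}\;\mathbb E[(w\Phi')(Y_1)]+O(1)=4s\sqrt{d-1}+O(1).$$

Now write $f_0=g(Y_1)-(d-1)^{-1/2}\sum_{i\ge2}|Y_1+Y_i|$, with $g=w+\sqrt{d-1}\,\mu$. The first two derivatives of $g$ are $O(\sqrt m)$. Replacing $g$ by $g_\ell$ gives a ridge sum with $d+\ell=m-1$ kinks. By (10), the $L^4$ error is $O(m^{-1/6})$. Lemma 5.1 yields $\log(1/\varepsilon^*(m,m))\ge(s-o(1))\sqrt m$. □

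With more rows, interactions of higher order give a larger second variation.

**Proposition 5.2** *The left inequality of Theorem 4.1(i) holds for all large $m$ and all $k\ge m$.*

*Proof* Let $d=m-1$. Let $\psi(t)$ be the positive multiple of $\cos t-e^{-1/2}$ with $\mathbb E\psi(Y_1)^2=1$. Then $\mathbb E\psi(Y_1)=0$. Put

$$a=\mathbb E[\psi(Y_1)(1-Y_1^2)]=-\mathbb E\psi''(Y_1)>0,\qquad a'=\mathbb E[\psi(Y_1)^2(1-Y_1^2)].$$

For $1\le j<d$, define

$$\psi_I=\prod_{i\in I}\psi(Y_i),\qquad Z_j=\binom dj^{-1/2}\sum_{|I|=j}\psi_I,\qquad f_0=Z_j+Z_{j+1}.$$

The $\psi_I$ are orthonormal, so $\mathbb Ef_0=0$ and $\mathbb Ef_0^2=2$. The expectation $\mathbb E[\psi_I\psi_{I'}(1-Y_l^2)]$ equals $a$ if $I\triangle I'=\{l\}$, equals $a'$ if $I=I'\ni l$, and vanishes otherwise. Counting terms,

$$\mathbb E[f_0^2V]=2a\sqrt{(j+1)(d-j)}+(2j+1)a'\ge c\sqrt{jd},$$

provided that $j\le c_1d$ for a small absolute constant $c_1$.

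Expanding the products writes $f_0$ as a combination of functions $\cos(\omega^{\mathsf T}Y)$ with $|\omega|^2\le j+1$. The number of terms and the sum of the absolute coefficients are both at most $\Lambda=(2d/j)^{Cj}$. Replace $\cos$ by $\cos_\ell$. By (10), the $L^4$ error is at most $C\Lambda j^{3/2}/\ell$. Taking $\ell$ a large multiple of $\Lambda j^{3/2}$ and applying Lemma 5.1, we find

$$\log\frac1{\varepsilon^*(m,k)}\ge c\sqrt{jm}\qquad\text{if }1\le j\le c_1d\text{ and }C_2\,j\log(2m/j)\le\log k,$$

for an absolute constant $C_2$.

Choose $j=\lfloor c_2L/\log(2m/L)\rfloor$, with $c_2$ small. If $j\ge1$, then $j\le c_1d$ and $j\log(2m/j)\le Cc_2\log(1/c_2)L\le L/C_2$, which gives the claim. If $j=0$, then $L/\log(2m/L)<1/c_2$, and Proposition 5.1 suffices. □

### 5.2 Student examples

**Proposition 5.3** *In the Student case with $\nu>1$, $\varepsilon^*(m,k)\le CL^{-\nu/2}$ for $k\ge m\ge2$.*

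*Proof* We show that, for all large $d$,

$$\varepsilon^*(d+1,k)\le Cd^{-\nu/2}\qquad\text{whenever }k\ge e^{Cd}.\tag{11}$$

The claim then follows by monotonicity with $d=\lfloor cL\rfloor$, and it is trivial for bounded $L$.

In Lemma 2.2, take $m=d+1$ and $b^2=(m-\nu)/2$, and substitute $y=\sqrt{\nu+b^2}\,w$. Let $\pi$ be the probability measure on $\mathbb R^d$ with density proportional to $(1+|w|^2)^{-(m+\nu)/2}$. Conditions (4) become

$$\int f\,d\pi=0,\qquad\int f^2\Psi\,d\pi>0,\qquad\text{where }\Psi(w)=\frac{2\nu}{1+|w|^2}-\nu+1.$$

Let $f_0(w)=w_1e^{-d|w|^2/2}$. Under the probability measure proportional to $f_0^2\,dw$, the mean of $|w|^2$ is $(d+2)/(2d)\le1$. Reweighting by a decreasing function of $|w|$ can only lower this mean. Jensen's inequality then gives

$$\int f_0^2\Psi\,d\pi\ge\|f_0\|_{L^2(\pi)}^2.$$

Since $|\Psi|\le\nu+1$, it suffices to find a bounded odd ridge sum $f$ with

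$$\|f-f_0\|_{L^2(\pi)}\le\frac{\|f_0\|_{L^2(\pi)}}{3(\nu+1)}.\tag{12}$$

The measure $\pi$ is the law of $G/\chi_{\nu+1}$, with independent factors, and has covariance $I/(\nu-1)$. The event $\{\chi_{\nu+1}^2\in[d,2d],\ |G|^2\le2d,\ |G_1|\ge1\}$ has probability at least $e^{-Cd}$. On it, $f_0^2\ge e^{-2d}/(2d)$. Hence $\|f_0\|_{L^2(\pi)}\ge e^{-Cd}$.

For $\omega\sim\mathcal N(0,dI)$, we have
$$f_0(w)=d^{-1}\,\mathbb E[\omega_1\sin(\omega^{\mathsf T}w)].$$
The interpolant $\sin_\ell$ is odd and bounded by $1$. Together with (10), this gives $|\sin t-\sin_\ell t|\le2(1+|t|)\ell^{-1/3}$. Replacing $\sin$ by $\sin_\ell$ thus costs at most $C\sqrt d\,\ell^{-1/3}$ in $L^2(\pi)$.

Next, replace the expectation by the mean over $\ell$ independent copies of $\omega$. The expected squared $L^2(\pi)$ error is at most $1/(d\ell)$, so some sample achieves this bound.

With $\ell=\lceil e^{Cd}\rceil$, we obtain a bounded odd ridge sum with $\ell(\ell+1)$ kinks that satisfies (12). Lemma 2.2 and the bound $\mathbb P[|\xi_1|>b]\le Cb^{-\nu}$ give (11). □

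## 6 Conclusions

For centered simple recourse constraints, the certificate of [13] can be improved in order whenever the number of rows is subexponential in the dimension. It cannot be made independent of the size of the problem. The critical risk is determined up to constants for Student laws with $\nu>1$. For Gaussian laws, its logarithm is determined up to a factor of order $\sqrt{\log m}$, which we have not been able to remove.

The constants have not been optimized, so we claim no numerical gain in small dimension. The convexity proof also depends on the additive form of (1). It does not cover the joint constraints $\Xi x\le\beta$ of [13, Proposition 5.1], because a difference of two maxima, such as $\max\{\|y\|_\infty,\delta\}-\|y\|_\infty$, can be supported on an arbitrarily small cube.
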